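# Consistency and Empty Cells of Optimal Data Grid Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data grid models estimate class probabilities from a joint discretization of the input variables, selected by the MODL criterion. Under this criterion, a cell with one instance costs the same as a random guess, and an empty cell costs nothing. This paper asks whether, for a fixed distribution, the optimal grid can have far more cells than instances, and what it then learns. We first prove an oracle inequality that holds for every distribution of numerical inputs. It implies that the classifier of the optimal grid is universally consistent and that the compression gain converges to the normalized mutual information. The published estimator of the class probabilities, which uses the overall class frequencies in empty cells, behaves differently. For two bounded inputs and class probabilities bounded away from zero, it is consistent if these probabilities are Hölder of exponent 1/2, and it can fail for every smaller exponent. The critical modulus of continuity is $h^{1/2}\log^{1/4}(1/h)$. In the counterexamples, the optimal grid on $N$ instances has $N^{4/3+o(1)}$ cells. With three or more inputs, the estimator can fail for infinitely differentiable probabilities. Predicting the uniform distribution in empty cells restores consistency for every distribution.

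## 1 Introduction

A data grid [Bou08] cuts each input variable into intervals and describes the output variable separately in each cell of the cross-product. The grid is chosen by a maximum a posteriori (MAP) criterion with no tuning parameter, which extends MODL discretization [Bou06]. It is then used to rank pairs of variables, to classify and to estimate class probabilities. On the basis of experiments, [Bou08] presents the method as able to approximate any conditional distribution, given enough instances. We study this statement for numerical inputs.

### 1.1 Sparse data grids

The usual theory of partition estimators assumes that cells become well populated. Optimal data grids need not behave this way. In the experiments of [Bou08], a large chessboard is recovered with about half an instance per cell. Most cells are then empty, and the method assigns them the class frequencies of the whole sample.

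A fixed chessboard fills up as the sample grows. Our question is whether this always happens. Can the optimal grid leave a fixed share of the population in empty cells at all large sample sizes? If so, does it still learn?

### 1.2 Why a finer grid can be cheaper

The following orders of magnitude explain the answer. Consider a region of pure noise, where all classes are equally likely, crossed by $I$ cuts in each direction. The cuts cost about $I\log N$.

When $I^2\ll N$, each cell pays for its parameters, which adds about $I^2\log N$. When $I^2\gg N$, only cells with two or more instances pay anything, and there are about $N^2/I^2$ of them. The cost therefore rises with $I$ and then falls again. It has a second minimum, of order

$$\rho_N=(N\log N)^{2/3},$$

at $I\approx\rho_N/\log N$. We then say that the region is *shattered*.

Cuts extend across the whole input space, so a signal located elsewhere can force cuts through the noise region. For a signal of Hölder exponent $\alpha$, a grid with populated cells costs about $N^{1/(1+\alpha)}$. This exceeds $N^{2/3}$ exactly when $\alpha<1/2$.

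### 1.3 Our contribution

We prove three groups of results on the minimizer of the criterion, for a fixed number of numerical inputs and of classes.

- **The criterion always learns.** It satisfies a distribution-free oracle inequality (Theorems 1 and 2). The classifier and the compression gain are strongly consistent for every distribution. So is the probability estimator, provided that empty cells predict the uniform distribution (Theorem 3).
- **With two inputs, shattering has a sharp threshold.** Suppose that the inputs are bounded and that the square roots of the class probabilities have modulus of continuity $\omega$. If $\omega(h)\ll h^{1/2}\log^{1/4}(1/h)$, the mass of the empty cells vanishes (Theorem 4). If $\omega(h)\gg h^{1/2}\log^{1/4}(1/h)$, some such distribution is shattered, and the estimator of [Bou08] is inconsistent for it (Theorem 5).
- **With three or more inputs, no degree of smoothness suffices.** The estimator can be inconsistent for infinitely differentiable class probabilities (Theorem 6).

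Section 2 recalls the models. Section 3 establishes a uniform inequality for the criterion, and Section 4 derives consistency and rates from it. Section 5 bounds the effect of empty cells, Section 6 builds the counterexamples, and Section 7 concludes.

### 1.4 Related work

General consistency theorems for data-dependent partitions [LN96] require $o(N)$ cells. Theorem 5 shows that optimal data grids can violate this condition. Approximation results for MODL grids are given in [Bou15], for the different problem of unsupervised coclustering of categorical variables.

Barron and Cover [BC91] and Zhang [Zha06] bound the risk of minimum description length estimators by an index of resolvability, when the model cost is multiplied by a constant larger than one. MODL uses the constant one. For a general prior, resolvability then gives no rate [Zha06]. Zhang handles this case by maximizing the likelihood within groups of models. Our Proposition 1 follows that idea, with a grouping specific to grids that needs no assumption on the distribution. For MAP partitions, [SCH25] proves consistency and Hölder rates in univariate density estimation, under conditions on the mesh and on the prior.

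The observation that isolated instances are free when the classes are equally likely is due to Diaconis and Freedman [DF93]. They show that some hierarchical priors for binary regression are inconsistent at the constant function $1/2$. Coram and Lalley [CL06] prove posterior consistency for univariate step function priors at every other function. The failure found here is of a different kind. A data grid keeps a bounded number of cuts under pure noise, and shattering comes from the interaction between a noise region and a signal elsewhere.

Our proofs also use the ghost sample technique of [VC71], the classical bound on Hellinger affinity by tests, and a series of Weierstrass type.

## 2 Data grid models and their estimators

This section fixes the notation and the objects under study.

**Notations.**

- $K\ge1$: number of numerical inputs, and $J\ge2$: number of classes,
- $(x_n,y_n)_{n\le N}$: $N\ge2$ independent copies of $(X,Y)\in\mathbb R^K\times\{1,\dots,J\}$,
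- $\mu$: law of $X$,
- $p(x)$: vector of class probabilities given $X=x$,
- $\pi$: law of $Y$, and $u=(1/J,\dots,1/J)$,
- $N_C$, $N_{Cj}$: number of instances, and of instances of class $j$, in a cell $C$,
- $\lambda_C=N\mu(C)$: expected number of instances in $C$.

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\lesssim$ denotes inequality up to a constant factor.

For a sequence of $n$ labels with class counts $n_j$, put

$$Q=\frac{(J-1)!\,\prod_j n_j!}{(n+J-1)!}=\int\prod_j\theta_j^{n_j}\,d\theta ,$$

where $d\theta$ is the uniform probability on the simplex. Thus $Q$ is the law of labels drawn independently from a uniformly chosen vector $\theta$. Any single label has probability $1/J$.

**Definition 1.** *A grid $M$ partitions the $k$-th axis into $I_k\le N$ intervals, open on the left and closed on the right. Its cost is*

$$c(M)=K\log N+L(M)-\log Q_M,\qquad L(M)=\sum_{k=1}^K\log\binom{N+I_k-1}{I_k-1},$$

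*where $Q_M$ is the product over the cells of the probability $Q$ of their labels.*

For $K=2$ this is formula 3 of Chapter 1 of [Bou08], and for $K=1$ it is the criterion of [Bou06]. For $K\ge3$ it is the direct extension, with no variable selection term. The compression gain is $g(M)=1-c(M)/c(M_\emptyset)$, where $M_\emptyset$ has one cell.

A grid is *proper* if each of its intervals contains an instance. We write $M^*$ for any measurable minimizer of $c$. Its bounds may lie anywhere between consecutive sample values. It is proper, because removing an empty interval lowers $L$ and leaves $Q_M$ unchanged. All suprema over grids below can be restricted to rational bounds, and so are measurable.

**Definition 2.** *Let $\epsilon=1/N$. For $x$ in a cell $C$ of $M$, put*

$$\tilde q_M(x)_j=\frac{N_{Cj}+\epsilon}{N_C+J\epsilon}.$$

*The estimator $q_M$ equals $\tilde q_M$ on non-empty cells. On empty cells it equals $\hat\pi$, the same formula applied to the whole sample.*

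The estimator of [Bou08, Chapter 1, Section 5.3] is $q_M$. The estimator $\tilde q_M$ differs only in that it predicts $u$ on empty cells. The risk of an estimator $q$ is $r(q)=\int\|q-p\|^2d\mu$. The total $\mu$-mass of the empty cells is denoted by $\operatorname{emp}(M)$.

## 3 A uniform inequality for the evaluation criterion

The aim of this section is to show that a grid of low cost has few cuts, few populated cells and a small risk. We compare the cost with that of the true distribution through

$$Z_M=\frac{Q_M}{\prod_n p_{y_n}(x_n)},\qquad R(M)=L(M)-\log Z_M .$$

The difference $c(M)-R(M)$ does not depend on $M$, so $M^*$ minimizes $R$. We also put

$$\Phi(M)=\sum_C\log(1+\lambda_C^2).$$

A sparse cell contributes about $\lambda_C^2$ to $\Phi$, and a populated cell about $2\log\lambda_C$. All constants in this section depend only on $J$ and $K$.

**Theorem 1.** *There are constants $A_1,A_2>0$ such that, for every law of $(X,Y)$ and every $N\ge2$, with probability at least $1-2N^{-2}$, all proper grids satisfy*

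$$N\,r(\tilde q_M)+\Phi(M)+L(M)\le A_1R(M)+A_2\log N .$$

We bound $L(M)$ in Section 3.1, and the other two terms in Sections 3.2 and 3.3.

### 3.1 The cost of the cuts

A union bound only shows that chance repays at most the whole cost $L(M)$ of the cuts. We need to show that it repays at most a fixed fraction. The idea is to freeze every second cut of one variable. The remaining cuts then move independently, and optimizing each of them gains only a constant on average.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent. Let $F_t$ be a function of $Y_1,\dots,Y_t$, and $G_t$ a function of $Y_{t+1},\dots,Y_n$, with $F_0=G_n=1$. Suppose that $F$ is a nonnegative supermartingale as the variables are revealed from left to right, and that $G$ is one as they are revealed from right to left. Then, for $0<s<1$,*

$$\mathbb E\max_{0\le t\le n}(F_tG_t)^s\le B_s:=e^2(1-e^{s-1})^{-2}.$$

*Proof.* For integers $i,j\ge0$, let $E_{ij}$ be the event that some $t$ satisfies both $F_t\vee1\ge e^i$ and $G_t\vee1\ge e^j$. Let $\tau$ be the first $t$ with $F_t\vee 1\ge e^i$. The events $\{\tau=t\}$ and $\{\max_{t'\ge t}G_{t'}\vee1\ge e^j\}$ are independent. The maximal inequality for nonnegative supermartingales, applied to $G$ and then to $F$, gives

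$$\mathbb P(E_{ij})\le\sum_t\mathbb P(\tau=t)\,e^{-j}\le e^{-i-j}.$$

Finally, $\max_t(F_tG_t)^s\le\sum_{i,j}e^{s(i+j+2)}\mathbf 1_{E_{ij}}$, and we take expectations. □

**Proposition 1.** *There is a constant $\kappa>0$ such that, with probability at least $1-N^{-2}$, all proper grids satisfy*

$$R(M)\ge\kappa L(M)-2(K+2)\log N .$$

*Proof.* Condition on the inputs and sort the instances along each variable, breaking ties arbitrarily. Fix the numbers of cuts $m_k=I_k-1$, which fixes $L=L(M)$. There are at most $N^K$ choices, so a failure probability of $N^{-K-2}$ for each is enough.

On the sample, a proper grid is specified by choosing $m_k$ of the $N-1$ gaps along each variable. Each such choice has $\mathbb EZ_M\le1$. Assume that $m=m_1$ is the largest $m_k$, and put

$$s=1-\frac1{8K},\qquad \delta=(\sqrt{2e}\,B_s)^{-4}.$$

If $m=0$, then $L=0$ and Markov's inequality suffices.

*Case $m\ge\delta N$.* We have

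$$\binom{N+m}{m}\Big/\binom{N-1}{m}=\prod_{i=1}^m\frac{N+i}{N-i}\ge e^{m^2/N}.$$

So there are at most $e^{L-m^2/N}$ choices of gaps. Since $L\le2KN$, we also have $m^2/N\ge\delta^2L/(2K)$. Markov's inequality and a union bound give the result with $\kappa=\delta^2/(2K)$.

*Case $1\le m<\delta N$.* Freeze the cuts of variables $2,\dots,K$, and the second, fourth, … cuts of variable 1. The frozen cuts of variable 1 divide the sample into blocks, each containing at most one free cut. The ratio $Z_M$ is a product of one factor per block, and different blocks have independent labels.

If the free cut of a block follows its $t$-th instance, the factor is $F_tG_t$. Here $F_t$ is the likelihood ratio of the first $t$ instances, grouped by the cuts of the other variables, and $G_t$ is that of the remaining instances. Adding an instance multiplies such a ratio by a predictive probability divided by the true probability. This multiplier has conditional mean at most one, so Lemma 1 applies. A block with no free cut contributes a factor whose $s$-th moment is at most one. Summing over the frozen cuts,

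$$\mathbb E\max_MZ_M^s\le B_s^m\binom{N-1}{\lfloor m/2\rfloor}\prod_{k\ge2}\binom{N-1}{m_k}.$$

Let $\ell=\log\binom{N+m}{m}$, so that $\ell\ge m\log(N/m)$ and $\ell\ge L/K$. By the choice of $\delta$, the logarithm of the right side is at most

$$m\log B_s+\frac m2\log\frac{2eN}{m}+L-\ell\;\le\;\frac34m\log\frac Nm+L-\ell\;\le\;\Big(1-\frac1{4K}\Big)L\;\le\; s^2L .$$

By Markov's inequality, $\log Z_M\le sL+2(K+2)\log N$ for all these grids, with the required probability. This gives the result with $\kappa=1/(8K)$, and we keep the smaller of the two values of $\kappa$. □

### 3.2 The case of a single cell

We now consider one cell with $m$ points, each assigned at random to a training part or a test part. The next lemma balances the likelihood on the first part against the error on the second.

**Lemma 2.** *Let $p_1,\dots,p_m$ be probability vectors, with $m\ge1$. Draw labels $Y_i\sim p_i$ and fair coins $\sigma_i\in\{0,1\}$, all independent. Let $n$ and $n_j$ be the size and the class counts of $T=\{i:\sigma_i=1\}$. For $0<\epsilon\le1$, put*

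$$\hat\theta_j=\frac{n_j+\epsilon}{n+J\epsilon},\qquad Z=\frac{Q((Y_i)_{i\in T})}{\prod_{i\in T}p_{i,Y_i}},\qquad V=\sum_{i\notin T}\|\hat\theta-p_i\|^2 .$$

*There is a constant $a>0$, depending only on $J$, such that $\mathbb E\big[Z^{1/4}e^{aV}m^a\big]\le1$.*

*Proof.* Suppose first that $m=1$, and let $d=\|p_1-u\|\le1$. If $\sigma_1=0$, then $Z=1$ and $V=d^2$. If $\sigma_1=1$, then $V=0$, and the conditional mean of $Z^{1/2}$ is $\sum_j\sqrt{p_{1j}u_j}\le1-d^2/8$. The expectation in the lemma is therefore at most $\frac12e^{ad^2}+\frac12(1-d^2/16)$. This is at most one for $a\le1/32$.

Now let $m\ge2$. Let $\bar p$ be the mean of the $p_i$, and put $W=\sum_i\|p_i-\bar p\|^2$. Write $\mathbf P$ for the law of the coins and the training labels. Write $\mathbf Q$ for their law when the labels are drawn from a uniformly chosen $\theta$. Then $\mathcal A=\mathbb EZ^{1/2}$ is the Hellinger affinity of $\mathbf P$ and $\mathbf Q$. For any event $E$, the Cauchy–Schwarz inequality gives

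$$\mathcal A\le\sqrt{\mathbf P(E^c)}+\sqrt{\mathbf Q(E)}. \tag{1}$$

We bound $\mathcal A$ in three ways.

(i) The law $Q$ of two labels is not a product, since $Q(1,1)=2/(J(J+1))\ne1/J^2$. By compactness, its affinity with every product law is at most $1-c_1$, for some $c_1>0$. The event $\sigma_1=\sigma_2=1$ has probability $1/4$, and passing to marginals can only increase an affinity. Hence $\mathcal A\le1-c_1/4$.

(ii) If $W>0$, choose $j$ such that the numbers $d_i=p_{ij}-\bar p_j$ satisfy $W_j=\sum_id_i^2\ge W/J$. The statistic $\sum_id_i\sigma_i\mathbf 1\{Y_i=j\}$ has mean $W_j/2$ under $\mathbf P$, and mean zero given any $\theta$. Let $E$ be the event that it exceeds $W_j/4$. Hoeffding's inequality bounds both $\mathbf P(E^c)$ and $\mathbf Q(E)$ by $e^{-W_j/8}$. By (1), $\mathcal A\le2e^{-W/(16J)}$.

(iii) Let $E=\{|n_1-m\bar p_1/2|\le m^{3/4}\}$. Chebyshev's inequality gives $\mathbf P(E^c)\le m^{-1/2}$. It gives the same bound for the probability of $E$ given $\theta$, whenever $|\theta_1-\bar p_1|>4m^{-1/4}$. The density of $\theta_1$ is at most $J-1$, so $\mathbf Q(E)\lesssim m^{-1/4}$. By (1), $\mathcal A\lesssim m^{-1/8}$.

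Bounds (ii) and (iii) give $W+\log m\lesssim1-\log\mathcal A$, and (i) gives $1\lesssim-\log\mathcal A$. So there is $b>0$ with

$$\mathcal A\le e^{-b(W+\log m)}. \tag{2}$$

Next, $V\le W+U$, where $U=m\|\hat\theta-\bar p\|^2$. We have

$$\hat\theta_j-\bar p_j=\frac{S_j+\epsilon(1-J\bar p_j)}{n+J\epsilon},\qquad S_j=\sum_i\sigma_i\big(\mathbf 1\{Y_i=j\}-\bar p_j\big).$$

Each $S_j$ has mean zero, and Hoeffding's inequality gives $\mathbb Ee^{S_j^2/m}\le3$. On the event $n\ge m/4$, we have $U\le32\sum_jS_j^2/m+32J^3$. The complementary event has probability at most $e^{-m/8}$, and on it $U\le2m$. With $\gamma=1/(32J)$, Hölder's inequality gives

$$\mathbb Ee^{\gamma U}\le1+3e^{J^2}=:e^{c_2}.$$

For $2a\le\gamma$, the Cauchy–Schwarz and Jensen inequalities and (2) now yield

$$\log\mathbb E\big[Z^{1/4}e^{aV}m^a\big]\le-\Big(\frac b2-a\Big)(W+\log m)+\frac{ac_2}{\gamma}.$$

Since $\log m\ge\log2$, this is negative for small enough $a$. □

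### 3.3 From cells to grids

**Proposition 2.** *There is a constant $a'>0$ such that, with probability at least $1-N^{-2}$, all grids satisfy*

$$a'\big(N\,r(\tilde q_M)+\Phi(M)\big)\le-\tfrac14\log Z_M+2L(M)+(K+5)\log N .$$

*Proof.* Draw $N$ further inputs $x'_n$, and let $N'_C$ be their number in the cell $C$. Put

$$V_M=\sum_n\|\tilde q_M(x'_n)-p(x'_n)\|^2,\qquad D_M=\sum_C\log\max(1,N_C+N'_C),$$

$$T_M=Z_M^{1/4}\exp\big(aV_M+aD_M-2L(M)\big).$$

The two samples can be generated from $2N$ instances and $2N$ fair coins, by conditioning on exactly $N$ coins being equal to one. This event has probability at least $1/(2N+1)\ge N^{-3}$. Define $T_M$ by the same formula for all outcomes of the coins, keeping the nominal $N$ in $L(M)$ and in $\epsilon$.

Given the $2N$ inputs, $T_M$ depends on $M$ only through the numbers $I_k$ and the induced partition of these inputs. For given $I_k$, the number of partitions is at most

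$$\prod_k\binom{2N+I_k-1}{I_k-1}\le e^{2L(M)},$$

because $(2N+i)/i\le((N+i)/i)^2$. For each partition the cells are independent, so Lemma 2 gives $\mathbb ET_M\le e^{-2L(M)}$. We sum over the partitions and the $I_k$, and then condition on the coins. This gives $\mathbb E\sup_MT_M\le N^{K+3}$.

Let $\mathbb E'$ denote expectation over the further inputs. Then $\mathbb E'V_M=N\,r(\tilde q_M)$. Also $\mathbb E'D_M\gtrsim\Phi(M)$, because

$$\mathbb E'\log\max(1,N'_C)\gtrsim\log(1+\lambda_C^2).$$

For $\lambda_C\le1$, this follows from $\mathbb P(N'_C=2)\ge\lambda_C^2/(4e)$. For $1\le\lambda_C\le8$, it follows by monotonicity in $\lambda_C$. For $\lambda_C\ge8$, it follows from $\mathbb P(N'_C\ge\lambda_C/2)\ge1/2$.

By Jensen's inequality, for some $a'>0$,

$$\sup_M Z_M^{1/4}\exp\big(a'N\,r(\tilde q_M)+a'\Phi(M)-2L(M)\big)\le\mathbb E'\sup_MT_M .$$

The left side thus has mean at most $N^{K+3}$, and Markov's inequality completes the proof. □

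*Proof of Theorem 1.* Substitute $-\log Z_M=R(M)-L(M)\le R(M)$ in Proposition 2, and bound $L(M)$ by Proposition 1. □

## 4 Consistency of the optimal data grid

We now apply Theorem 1 to $M^*$, by comparing it with grids fixed in advance.

### 4.1 Oracle inequality

**Definition 3.** *The resolvability $\Gamma_N$ is the infimum, over deterministic grids $M$ and probability vectors $\theta_C$ attached to their cells, of*

$$\log N+L(M)+N\,\mathbb E\,\mathrm{KL}\big(p(X)\,\|\,\theta_{C(X)}\big)+\sum_{\theta_C\ne u}\log(1+\lambda_C)+\sum_{\theta_C=u}\log(1+\lambda_C^2).$$

*Here $C(X)$ is the cell containing $X$, and $\mathrm{KL}$ is the Kullback–Leibler divergence.*

The last sum reflects the discount that the criterion gives to sparse cells of pure noise.

**Theorem 2.** *There is a constant $A_3$, depending only on $J$ and $K$, such that for every law of $(X,Y)$ and every $N\ge2$,*

$$\mathbb E\big[N\,r(\tilde q_{M^*})+\Phi(M^*)+L(M^*)\big]\le A_3\Gamma_N .$$

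*Proof.* Fix $M$ and $(\theta_C)$. A multinomial probability is at most one, and $\binom{n+J-1}{J-1}\le(1+n)^{J-1}$. So the labels of each cell satisfy

$$Q\ge(1+N_C)^{-(J-1)}\prod_j\theta_{Cj}^{N_{Cj}} .$$

If $\theta_C=u$, we may replace $1+N_C$ by $1+N_C(N_C-1)$, since $Q=J^{-N_C}$ when $N_C\le1$. Hence

$$R(M)\le L(M)+\sum_n\log\frac{p_{y_n}(x_n)}{\theta_{C(x_n),y_n}}+(J-1)\Big[\sum_{\theta_C\ne u}\log(1+N_C)+\sum_{\theta_C=u}\log\big(1+N_C(N_C-1)\big)\Big]. \tag{3}$$

We have $\mathbb EN_C=\lambda_C$ and $\mathbb EN_C(N_C-1)\le\lambda_C^2$. By Jensen's inequality, $\mathbb ER(M)$ is at most $J$ times the expression in Definition 3. The negative part of $R(M)$ is at most $Z_M$, which has mean at most one.

On the event of Theorem 1, use $R(M^*)\le\max(R(M),0)$. Outside this event, the quantity to be bounded is at most $(3+2K)N$, because $\log(1+\lambda^2)\le\lambda$. This part contributes $O(1)$ to the expectation. □

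The proof also covers approximate optimization. For any proper data-dependent grid whose cost is within $D$ of the minimum, the bound holds with $\Gamma_N+D$ in place of $\Gamma_N$.

### 4.2 Universal consistency

Let $\Delta_t$ be the least information lost by a grid with at most $t$ intervals per variable:

$$\Delta_t=\inf_M\big[H(Y\mid C(X))-H(Y\mid X)\big].$$

The bracket equals $\mathbb E\,\mathrm{KL}(p(X)\|\theta_{C(X)})$ when $\theta_C$ is the mean of $p$ on $C$. Therefore

$$\Gamma_N\lesssim t^K\log N+N\Delta_t\qquad(1\le t\le N). \tag{4}$$

For every distribution, $\Delta_t\to0$. Indeed, along nested dyadic grids that generate the Borel sets, the cell means of $p$ converge almost surely to $p$, and entropy is bounded and continuous.

**Theorem 3.** *For every law of $(X,Y)$, the following statements hold almost surely.*

1. *$r(\tilde q_{M^*})\to0$.*
2. *The error rate of the classifier that predicts a majority class in each non-empty cell of $M^*$, and any class in the empty cells, converges to the Bayes error.*
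3. *If $H(Y)>0$, then $g(M^*)\to1-H(Y\mid X)/H(Y)$.*

*Proof.* Apply the strong law of large numbers to (3), for a fixed grid with its cell means. Since $R(M^*)\le R(M)$, we get $\limsup R(M^*)/N\le\Delta_t$ for every $t$. So this upper limit is at most zero. By the Borel–Cantelli lemma, the inequality of Theorem 1 holds for all large $N$. It gives both $R(M^*)/N\to0$ and statement 1.

The classifier always chooses a largest coordinate of $\tilde q_{M^*}$. Its excess error is thus at most $\sqrt{2\,r(\tilde q_{M^*})}$, which proves statement 2.

Finally, $c(M^*)=K\log N+R(M^*)-\sum_n\log p_{y_n}(x_n)$, so $c(M^*)/N\to H(Y\mid X)$. By Stirling's formula, $c(M_\emptyset)/N\to H(Y)$. □

### 4.3 Rates of convergence

**Definition 4.** *Let $\omega$ be positive and nondecreasing on $]0,1]$. A distribution has modulus $\omega$ if $X$ lies in a cube and, for every class $j$,*

$$\Big|\sqrt{p_j(x)}-\sqrt{p_j(x')}\Big|\lesssim\omega(h)$$

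*for all $x,x'$ in this cube with $\|x-x'\|_\infty\le h\le1$.*

No condition is placed on the law of $X$ inside the cube. When $p$ is bounded away from zero, the square roots can be omitted.

**Lemma 3.** *If the distribution has modulus $\omega$ on a cube of side $D$, then $\Delta_t\lesssim\omega(D/t)^2$ for $t\ge D$.*

*Proof.* Use the regular grid. On one cell, $\sqrt{p_j}$ takes its values in some interval $[b,b+w]$ with $w\lesssim\omega(D/t)$. The information lost in this cell is the sum over $j$ of $\mathbb E[p_j\log(p_j/\mathbb Ep_j)]$, with expectations conditional on the cell. If $b\le w$, this term is at most $(b+w)^2/e\le3w^2$. If $b>w$, it is at most

$$\frac{\operatorname{Var}(p_j)}{\mathbb Ep_j}\le\frac{(2b+w)^2w^2}{4b^2}\le3w^2 .\qquad\square$$

By Theorem 2 and (4), the condition $\Delta_t=O(t^{-2\alpha})$ implies

$$\mathbb E\,r(\tilde q_{M^*})=O\big((\log N/N)^{2\alpha/(2\alpha+K)}\big).$$

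For the modulus $h^\alpha$ with $\alpha\le1$, this is the usual minimax rate [Sto82] up to the logarithm. The criterion attains it without knowing $\alpha$.

Two experiments of [Bou08] are covered.

- *Noise pattern.* Here $\Gamma_N=O(\log N)$. Hence $L(M^*)=O_P(\log N)$, and the number of cuts is bounded in probability.
- *Gaussian mixture pattern.* The log-odds are linear in $x$. The divergence between two Bernoulli laws is at most one eighth of the squared difference of their log-odds. A real variable with a finite third moment can be quantized on $t$ intervals with mean square error $O(t^{-2})$ [GL00]. So $\Delta_t=O(t^{-2})$, and the root mean square error of $\tilde q_{M^*}$ is $O((\log N/N)^{1/4})$. The same holds for $q_{M^*}$, because $\mathbb E\|\hat\pi-u\|^2=O(1/N)$ in this pattern. This upper bound matches the observed rate $N^{-1/4}$ up to the logarithm.

## 5 The effect of empty cells

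This section returns to the published estimator $q_M$. We first express its error in terms of the empty cells, and then give a condition under which their mass vanishes.

### 5.1 Asymptotic error

**Proposition 3.** *For every law of $(X,Y)$, almost surely:*

1. *$r(q_{M^*})-\operatorname{emp}(M^*)\,\|\pi-u\|^2\to0$;*
2. *the mass covered by empty cells outside $\{x:p(x)=u\}$ tends to zero;*
3. *$\limsup r(q_{M^*})\le\frac4{27}\big(1-\frac1J\big)$.*

*Proof.* The squared $L^2(\mu)$ distance between $q_M$ and $\tilde q_M$ is $\operatorname{emp}(M)\|\hat\pi-u\|^2$. Statement 1 follows from Theorem 3 and $\hat\pi\to\pi$.

Since $\tilde q_M=u$ on empty cells, the mass in statement 2 is at most

$$r(\tilde q_{M^*})/\delta^2+\mu\{0<\|p-u\|\le\delta\}$$

for any $\delta>0$. Let $N\to\infty$, and then $\delta\to0$.

For statement 3, put $w=\mu\{p=u\}$. Then $\limsup\operatorname{emp}(M^*)\le w$ and $\|\pi-u\|^2\le(1-w)^2(1-1/J)$. Moreover, $w(1-w)^2\le4/27$. □

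Inconsistency thus requires both unbalanced classes and a region of pure noise with positive mass. It also requires $K\ge2$, since a proper univariate grid has no empty cell.

### 5.2 A sufficient condition for two variables

Recall that $\rho_N=(N\log N)^{2/3}$, and put $t_N=(N^2/\log N)^{1/6}$. These quantities satisfy

$$t_N^2\log N=\frac{N\sqrt{\log N}}{t_N}=\rho_N,\qquad \rho_N^3=N^2\log^2N. \tag{5}$$

**Lemma 4.** *Let $K=2$ and $\Gamma_N=O(\rho_N)$. Then the numbers of intervals of $M^*$ satisfy $I_k=O_P(\Gamma_N/\log N)$, and*

$$\operatorname{emp}(M^*)\le\frac{\sqrt{2I_1I_2\,\Phi(M^*)}}{N}+o_P(1).$$

*Proof.* By Theorem 2, $L(M^*)$ and $\Phi(M^*)$ are $O_P(\Gamma_N)$. If a variable has $m\ge1$ cuts, then $L(M^*)\ge m\log(1+N/m)\ge m\log2$. So $m\le N^{3/4}$ with probability tending to one, and then $m\le4L(M^*)/\log N$. This proves the first statement, since $\Gamma_N\ge\log N$.

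For $\lambda\le1$, we have $\lambda^2\le2\log(1+\lambda^2)$. By the Cauchy–Schwarz inequality, the cells with $\lambda_C\le1$ have total mass at most $\sqrt{2I_1I_2\Phi(M^*)}/N$.

There are at most $\Phi(M^*)/\log2$ other cells. Rectangles have finite Vapnik–Chervonenkis dimension, so the $\varepsilon$-net theorem applies [BEHW89]. It provides a constant $A$ such that, with probability tending to one, every rectangle containing no instance has mass at most $A\log N/N$. The empty cells with $\lambda_C>1$ therefore have total mass $O_P(\rho_N\log N/N)=o_P(1)$. □

**Theorem 4.** *Let $K=2$, and suppose that $\Delta_t=o(\sqrt{\log t}/t)$. Then $\operatorname{emp}(M^*)\to0$ and $r(q_{M^*})\to0$ in probability. This holds in particular for every distribution of modulus $\omega$ with*

$$\omega(h)=o\big(h^{1/2}\log^{1/4}(1/h)\big)\qquad(h\to0).$$

*Proof.* Take $t=\lceil\xi t_N\rceil$ in (4), for a fixed $\xi>0$. By (5), $\limsup\Gamma_N/\rho_N\lesssim\xi^2$. As $\xi$ is arbitrary, $\Gamma_N=o(\rho_N)$. Lemma 4 and Theorem 2 give

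$$I_1I_2\,\Phi(M^*)=o_P(\rho_N^3/\log^2N)=o_P(N^2).$$

Hence $\operatorname{emp}(M^*)\to0$ in probability, and Proposition 3 gives the statement on the risk. The last assertion follows from Lemma 3. □

## 6 Patterns that are shattered

We show in this section that the threshold of Theorem 4 cannot be improved. We introduce a family of patterns, and then treat two variables and more than two variables in turn.

### 6.1 The cross pattern

**Definition 5.** *Let $K\ge2$. Let $f:\mathbb R\to[-\frac1{2J},\frac1{2J}]$ be continuous, with $\int_0^1f=0$. Let $v\ne u$ be a probability vector with positive entries. Let $w_0,w_1,w_2>0$ satisfy $w_0+Kw_1+w_2=1$. In the cross pattern, $X$ is uniform within each of the following boxes.*

| Box | Location | Mass | $p(x)$ |
|---|---|---|---|
| core | $[0,1]^K$ | $w_0$ | $u$ |
| arm $k$, for $1\le k\le K$ | $x_k\in[0,1]$, other coordinates in $[2,3]$ | $w_1$ | $u+f(x_k)\,(1,-1,0,\dots,0)$ |
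| corner | $[2,3]^K$ | $w_2$ | $v$ |

The arms call for cuts in $[0,1]$, and these cuts cross the core. The corner unbalances the classes, with $\pi-u=w_2(v-u)$. For $K=2$ and four equal masses, the two inputs are independent.

The boxes are separated. Smooth cutoff functions with disjoint supports therefore extend $p$ to $[0,3]^K$, with entries bounded away from zero and with the regularity of $f$.

Let $\operatorname{osc}(h)$ be the largest value of $|f(x)-f(x')|$ for $x,x'\in[0,1]$ with $|x-x'|\le h$. Let $\operatorname{var}(h)$ be the infimum of the variance of $f$ under the uniform law on a subinterval of $[0,1]$ of length at least $h$.

**Lemma 5.** *In a cross pattern, for $1\le I<N$,*

$$\Gamma_N\lesssim I\log N+N^2/I^K+N\operatorname{osc}(1/I)^2 .$$

*Proof.* Cut each axis at $1/I,2/I,\dots,1$. Then $L(M)\lesssim I\log N$. Take $\theta_C=u$ on the $I^K$ cells of the core. They contribute at most $I^K(N/I^K)^2$.

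On the $KI+1$ other cells of positive mass, take the mean of $p$. Each of them contributes at most $2\log(1+N)$ to the last two sums of Definition 3. In the arms, the entries of $p$ are at least $1/(2J)$, so the divergence is $O(\operatorname{osc}(1/I)^2)$. □

**Lemma 6.** *Let $h,\tau\in\,]0,1[$ with $\operatorname{var}(h)>0$, and let $\Lambda\ge\max(2,Nh^K)$. For every grid $M$, the mass of the part of the core covered by non-empty cells is at most*

$$\frac{K\,r(\tilde q_M)}{w_1\operatorname{var}(h)}+\tau+\frac{2\Phi(M)}{\tau N}+\frac{\Lambda\,\Phi(M)}{N\log\Lambda}.$$

*Proof.* Call an interval *long* if its intersection with $[0,1]$ has length at least $h$. Let $\ell_k$ be the total length of these intersections for variable $k$. On arm $k$, with the other coordinates fixed, $\tilde q_M$ is constant on each interval. Thus $r(\tilde q_M)\ge w_1\ell_k\operatorname{var}(h)$. The cells having a long side cover a mass at most $\sum_k\ell_k$ of the core, which gives the first term.

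For any other cell, put $\lambda'_C=N\mu(C\cap\text{core})$. Then $\lambda'_C\le\min(\lambda_C,\Lambda)$. At most $N$ cells are non-empty, so those with $\lambda'_C\le\tau$ cover a mass at most $\tau$.

The function $\log(1+\lambda^2)/\lambda$ first increases and then decreases. Its minimum on $[\tau,\Lambda]$ is therefore attained at an endpoint, and the remaining cells satisfy

$$\lambda'_C\le\Big(\frac2\tau+\frac{\Lambda}{\log\Lambda}\Big)\log(1+\lambda_C^2).$$

Summing and dividing by $N$ gives the last two terms. □

### 6.2 Two variables

**Theorem 5.** *Let $K=2$. Let $\omega$ be positive and nondecreasing on $]0,1]$, with*

$$\frac{\omega(h)}{h^{1/2}\log^{1/4}(1/h)}\to\infty\qquad(h\to0).$$

*There is a function $f$ such that every cross pattern built on $f$ has modulus $\omega$ and satisfies, in probability,*

$$\operatorname{emp}(M^*)\to w_0,\qquad r(q_{M^*})\to w_0w_2^2\,\|v-u\|^2>0 .$$

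*Moreover, the numbers of intervals $I_1$ and $I_2$ of $M^*$ are both of exact order $N^{2/3}/(\log N)^{1/3}$ in probability.*

*Proof.* *Construction of $f$.* The positive sequence $b_n=4^nn^{-1/4}\omega(16^{-n})$ tends to infinity. Define

$$z_1=\inf_{i\ge1}b_i,\qquad z_{n+1}=\min\Big((1+1/n)z_n,\ \inf_{i>n}b_i\Big).$$

Then $z_n$ is nondecreasing, tends to infinity, and satisfies $z_n\le\min(b_n,nz_1)$. Put $a_n=4^{-n}n^{1/4}z_n$. We have

$$a_n\le\omega(16^{-n}),\qquad \tfrac14\le a_{n+1}/a_n\le\tfrac35 .$$

With $\beta>0$ small enough that $|f|\le1/(2J)$, let

$$f(x)=\beta\sum_{n\ge1}a_n\cos(2\pi16^nx).$$

In the formulas for $f$, the letter $\pi$ denotes the usual constant.

*Oscillation of $f$.* Let $16^{-n-1}<h\le16^{-n}$ with $n\ge1$. Bound the increments of the terms $i\le n$ by their derivatives, and those of the other terms by their amplitudes. This gives

$$\operatorname{osc}(h)\lesssim\sum_{i\le n}a_i16^{i-n}+\sum_{i>n}a_i\lesssim a_n\le4a_{n+1}\le4\omega(h).$$

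Since also $\omega(h)\gtrsim h$, the pattern has modulus $\omega$. As $z_n\le nz_1$, we have in addition $\operatorname{osc}(h)^2\lesssim h\log^{5/2}(1/h)$ for small $h$.

*Variance of $f$.* Let $T$ be a subinterval of $[0,1]$. Let $n$ be the least integer with $16^{-n}\le|T|/2$, and put $d=16^{-n}/2$. The shift $x\mapsto x+d$ leaves the terms $i>n$ unchanged and reverses the sign of term $n$. It changes the sum of the terms $i<n$ by at most

$$\beta\pi\sum_{i<n}a_i16^{i-n}\le\beta\pi a_n/3 .$$

Choose an initial segment $T'$ of $T$ made of whole periods $16^{-n}$, with $T'+d\subset T$ and $|T'|\ge|T|/3$. On $T'$, the root mean square of $f(x+d)-f(x)$ is at least $\beta(\sqrt2-\pi/3)a_n\ge\beta a_n/3$. On the other hand,

$$\int_{T'}(f(x+d)-f(x))^2dx\le4|T|\operatorname{Var}_T(f).$$

Hence $\operatorname{Var}_T(f)\ge\beta^2a_n^2/108$. Since $a_n$ decreases and $z_n\to\infty$,

$$\frac{\operatorname{var}(h)}{h\sqrt{\log(1/h)}}\to\infty\qquad(h\to0). \tag{6}$$

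The two estimates also show that $\operatorname{Var}_T(f)\gtrsim\operatorname{osc}(|T|)^2>0$. On small intervals around a density point of $\{f=0\}$, the variance would be $o(\operatorname{osc}(|T|)^2)$. So $\{f=0\}$ has measure zero, and $\{p=u\}$ coincides with the core up to a $\mu$-null set.

*Shattering of the core.* Take $I=\lceil\rho_N/\log N\rceil$ in Lemma 5. The first two terms are $O(\rho_N)$ by (5), and the third is $N^{1/3+o(1)}$. Thus $\Gamma_N=O(\rho_N)$, and Theorem 2 gives

$$\mathbb E\,r(\tilde q_{M^*})=O(\rho_N/N),\qquad\mathbb E\,\Phi(M^*)=O(\rho_N).$$

Fix $\tau,\xi\in\,]0,1[$. Apply Lemma 6 to $M^*$ with

$$h=\xi/t_N,\qquad\Lambda=Nh^2=\xi^2(N\log N)^{1/3}.$$

The first term has vanishing expectation, by (6) and because $\rho_N/N=\sqrt{\log N}/t_N$. The third term has vanishing expectation too. For large $N$ we have $\log\Lambda\ge\frac14\log N$, so the fourth has expectation at most a constant times $\xi^2$, and this constant does not depend on $\xi$.

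Letting $\tau$ and $\xi$ tend to zero, we find that the mass of the core covered by non-empty cells tends to zero in mean. Proposition 3 now gives both limits in the theorem.

*Size of the grid.* By Lemma 4, $I_k=O_P(\rho_N/\log N)$. The same lemma shows that $2I_1I_2\Phi(M^*)\ge(w_0N/2)^2$ with probability tending to one. Therefore

$$\frac1{I_1I_2}=O_P(\rho_N/N^2)=O_P\big((\log N/\rho_N)^2\big).$$

Together, these bounds show that each $I_k$ is of exact order $\rho_N/\log N$. □

The modulus $\omega(h)=h^\alpha$ falls under Theorem 5 for every $\alpha<1/2$, and under Theorem 4 for $\alpha\ge1/2$. The size of the shattering grid does not depend on $\omega$. It is set by the balance between the cost of the cuts and the cost of the cells with two instances.

Now take $w_0=1/3$, let $w_1\to0$, and let $v$ approach a vertex of the simplex. The limiting risk approaches $\frac4{27}(1-\frac1J)$, so the constant in Proposition 3 is optimal. For two classes, it corresponds to a root mean square error of $1/\sqrt{27}\approx0.19$ on each class probability.

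The core does not have to be exactly balanced at a given sample size. Replacing $u$ there by a vector within $O(N^{-1/6})$ of $u$ adds only $O(N^{2/3})$ to the bound of Lemma 5. The proof that non-empty cells cover a vanishing part of the core is then unchanged.

### 6.3 Three or more variables

With more variables, fewer cuts are needed to isolate the instances, and a linear signal is enough.

**Theorem 6.** *Let $K\ge3$, and let $f$ be an infinitely differentiable function as in Definition 5, with $f(x)=(x-\frac12)/J$ on $[0,\!1]$ up to a fixed factor in $]0,1[$. Every cross pattern built on $f$ has infinitely differentiable class probabilities, and satisfies, in probability,*

$$\operatorname{emp}(M^*)\to w_0,\qquad r(q_{M^*})\to w_0w_2^2\,\|v-u\|^2>0 .$$

*Proof.* We have $\operatorname{osc}(h)\lesssim h$ and $\operatorname{var}(h)\gtrsim h^2$. Lemma 5 with $I=\lceil\sqrt N\rceil$ gives $\Gamma_N=O(\sqrt N\log N)$.

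Apply Lemma 6 with $h=N^{-1/5}$ and $\Lambda=N^{2/5}\ge Nh^K$. By Theorem 2, the expected mass of the core covered by non-empty cells is at most $\tau+O(N^{-1/10}\log N)$, for each fixed $\tau$. It therefore tends to zero. The set $\{p=u\}$ equals the core up to a $\mu$-null set, and Proposition 3 gives both limits. □

## 7 Conclusion

For numerical inputs, the MODL criterion needs neither a tuning constant nor a bound on the number of cells. Its minimizer satisfies a distribution-free oracle inequality, and it yields a universally consistent classifier and a consistent measure of predictive information.

The optimal grid may nevertheless cover a fixed part of the population with empty cells, because isolating the instances of a noise region can be cheaper than estimating their class probabilities. With two variables, the smoothness threshold for this behavior is $h^{1/2}\log^{1/4}(1/h)$. With three or more, it occurs for infinitely differentiable class probabilities. The published rule for empty cells then makes the probability estimator inconsistent. The remedy is to apply the formula for non-empty cells to the empty ones as well.

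These results concern exact or nearly exact minimizers of the criterion, and we do not claim that the heuristics of [Bou08] find them. The threshold is sharp over all input distributions on a square, but our counterexamples are supported on separated boxes. We have not determined the threshold for input densities bounded below on the whole square, or the behavior at the critical modulus itself. Categorical inputs are not covered.
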